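# The Exact Price of an Untrained Hidden Layer: Width and Regret Exponents for Distributed Sigmoid Extreme Learning Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how well an extreme learning machine (ELM), whose hidden layer is never trained, can compete with a fully trained single hidden layer feedforward network (SLFN). The inputs lie on the unit sphere. The competitor has any number of logistic nodes, hidden weights of norm at most a fixed $L>\pi$, and output weights of $\ell_1$ norm at most one. The answer is governed by $\theta=(2/\pi)\arctan(\pi/L)$. An ELM with $N$ Gaussian sigmoid nodes has root mean square error at most $N^{-\theta+o(1)}$, in every dimension and under every input distribution. Once the dimension grows faster than $\ln N$, no data-independent layer has a better worst-case exponent. Over $T$ rounds with convex Lipschitz losses, distributed subgradient descent on a sufficiently wide ELM has regret $T^{1-\theta+o(1)}$ against the trained SLFN. Once the dimension grows faster than $\ln T$, no layer, width, or predetermined step size improves this exponent. Entropic updates on a polynomially wider ELM restore regret of order $\sqrt T$, up to logarithms. In dimension at least $T$, we identify the width exponent that bounded output weights require, to leading order as $L\to\infty$, as $L^2/(8\pi^2)$.**

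***Index Terms*— Distributed systems, extreme learning machine, harmonic measure, random features, regret, sequential learning.**

## I. Introduction

### A. Preliminaries

An ELM draws its hidden layer at random and trains only the output weights [1], [2]. This suits multiagent systems, because agents that share a hidden layer can average their models. Vanli, Sayin, Delibalta, and Kozat [3] use this property to give a distributed algorithm with $O(\sqrt T)$ regret on arbitrary data sequences. Their goal is to match the optimal centralized SLFN. Their competitor, however, has the same random hidden layer as the learner, on the premise that a sufficiently wide random layer loses nothing.

In this paper, the competitor trains its hidden layer as well. We ask how wide the random layer must then be, and whether the $\sqrt T$ guarantee survives. Both answers are set by the pole of the sigmoid at $i\pi$. In particular, for subgradient descent in high dimension, the guarantee fails at every width as soon as the competitor's hidden weights may have norm greater than $\pi$.

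### B. Prior Art and Comparison

Trained SLFNs with $N$ nodes achieve the dimension-free error $N^{-1/2}$ [4]. Random layers achieve this rate on targets of bounded norm in an associated kernel space [5], [6], but a sigmoid neuron need not belong to that space. Shalev-Shwartz, Shamir, and Sridharan [7] approximate a sigmoid neuron within $\varepsilon$ by a kernel predictor of norm $\exp(O(L\ln(L/\varepsilon)))$. Extensions to networks appear in [8]–[10]. These works establish polynomial complexity for fixed $L$, but do not identify the degree of the polynomial.

Lower bounds are known for Barron's Fourier class [4], for rectified linear neurons with large weights [11], [12], and for halfspaces with a margin [13]. Wu and Long [14] study the widths of SLFN classes spectrally. For smooth activations, they find that a separation growing with the dimension requires large hidden weights. We show that constant weights already change the exponent, and we compute it. To our knowledge, matching exponents were not previously known for the width or the regret.

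We use several existing ideas. Averaging a predictor over rotations to obtain a univariate function appears in [13], and bounding approximate rank by a trace norm is standard [15]. Gaussian smoothing of hidden weights appears in [16], and the cost of importance sampling is analyzed in [17]. Our use of hypercontractivity follows its use in one-way communication [18]. The network analysis is the standard one for dual averaging [19], and the entropic update is from [20].

### C. Contributions

For the sigmoid class described in the abstract, we prove the following.

1. The optimal dimension-free error exponent of an untrained layer is $\theta$, and the ordinary Gaussian ELM attains it without knowing $L$.
2. In high dimension, the optimal regret exponent of the update of [3], with predetermined step sizes and quadratic or no regularization, is $1-\theta$.
3. There is a tradeoff between width and the $\ell_1$ norm of the output weights, which we determine in high dimension to leading order in $L$. At one end of it, entropic updates recover the regret exponent $1/2$.

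### D. Organization of This Paper

Section II sets up the problem. Section III gives the algorithm and the results, and Section IV proves them. Section V evaluates the exponents, and Section VI concludes.

## II. Problem Description

### A. Notation

Let $\mathbb S$ be the unit sphere of $\mathbb R^m$, and let $\phi(v)=1/(1+e^{-v})$. For functions on $\mathbb S$, $\|\cdot\|_\infty$ is the supremum norm. The variable $Z$ is standard normal, and $h_l$ is the orthonormal Hermite polynomial of degree $l$. We write $\widehat Q(\xi)=\int Q(x)e^{-i\xi x}dx$.

We fix $L>\pi$ and define
$$\theta=\frac2\pi\arctan\frac\pi L\in\Big(0,\frac12\Big),\qquad \delta(n)=\sqrt{\frac{\ln n}{m}}.$$
The positive constants $c$ and $C$ may change between lines. They depend only on $L$ and on the parameters $\vartheta,\gamma,\kappa,C_0$ of the statement at hand. In particular, they never depend on the dimension, width, horizon, or network.

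### B. System Overview

The class $\mathcal F_L$ of trained SLFNs consists of all finite sums
$$f(\boldsymbol x)=\sum_i c_i\,\phi(\langle\boldsymbol v_i,\boldsymbol x\rangle+b_i),\qquad \sum_i|c_i|\le1,\quad\|\boldsymbol v_i\|_2\le L,\quad b_i\in\mathbb R .$$

A *layer* of width $N$ is any bounded measurable map $\boldsymbol z:\mathbb S\to\mathbb R^N$. It may be random, but it is chosen before the data. The *standard layer* has $z_i(\boldsymbol x)=\phi(\langle\boldsymbol a_i,\boldsymbol x\rangle+b_i)$, where all entries of the $\boldsymbol a_i$ and all $b_i$ are independent standard normals. The error of a layer is
$$\mathcal E(\boldsymbol z)=\sup_{f\in\mathcal F_L}\ \sup_{\mathcal D}\Big(\mathbb E_{\boldsymbol z}\inf_{\boldsymbol w\in\mathbb R^N}\mathbb E_{\boldsymbol x\sim\mathcal D}\big(f(\boldsymbol x)-\langle\boldsymbol w,\boldsymbol z(\boldsymbol x)\rangle\big)^2\Big)^{1/2},$$
where $\mathcal D$ ranges over the distributions on $\mathbb S$. This is the error that remains with unlimited data and unrestricted output weights.

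There are $K$ agents, all using one layer. In round $t$, each agent $k$ commits to output weights $\boldsymbol w_{t,k}$. Each agent $j$ then receives an input $\boldsymbol x_{t,j}\in\mathbb S$ and a loss function $\ell_{t,j}$. As in [3], an agent is evaluated on the data of the whole network. Its regret against the trained SLFNs is
$$R_k(T)=\sup_{f\in\mathcal F_L}\sum_{t=1}^T\sum_{j=1}^K\Big[\ell_{t,j}\big(\langle\boldsymbol w_{t,k},\boldsymbol z(\boldsymbol x_{t,j})\rangle\big)-\ell_{t,j}\big(f(\boldsymbol x_{t,j})\big)\Big].$$

### C. Update Rules

Let $\boldsymbol g_{t,k}$ be $\boldsymbol z(\boldsymbol x_{t,k})$ times a subgradient of $\ell_{t,k}$ at the agent's prediction. With quadratic regularization, the splitting update of [3] is
$$\boldsymbol w_{t+1,k}=\frac1{1+\mu_t\lambda}\Big(\sum_j\boldsymbol M_{jk}\boldsymbol w_{t,j}-\mu_t\boldsymbol g_{t,k}\Big),\qquad\boldsymbol w_{1,k}=\boldsymbol 0, \tag{1}$$
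where $\boldsymbol M$ is the communication matrix and $\mu_t,\lambda\ge0$. We also consider updates generated by the Euclidean and entropic potentials
$$\Psi_2(\boldsymbol y)=\tfrac12\|\boldsymbol y\|_2^2,\qquad \Psi_1(\boldsymbol y)=\Lambda\ln\sum_{i=1}^N2\cosh y_i .$$

## III. Competing With Fully Trained Networks

**Algorithm 1** (potential $\Psi$, step size $\mu$). Set $\boldsymbol y_{1,k}=\boldsymbol0$. In round $t$, agent $k$ does the following.

1. Use the output weights $\boldsymbol w_{t,k}=\nabla\Psi(\boldsymbol y_{t,k})$.
2. Observe the local data and compute $\boldsymbol g_{t,k}$.
3. Set $\boldsymbol y_{t+1,k}=\sum_j\boldsymbol M_{jk}\boldsymbol y_{t,j}-\mu\boldsymbol g_{t,k}$.

With $\Psi_2$, this is (1) with $\lambda=0$. Our assumptions are as follows.

1. Each $\ell_{t,k}:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz.
2. $\boldsymbol M$ is doubly stochastic, and $\alpha=1-\|\boldsymbol M-\boldsymbol1\boldsymbol1^T/K\|_2>0$.
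3. The layer and the step sizes may be chosen with knowledge of $T$.

*Theorem 1:* Let $0<\vartheta<\theta$ and $N\ge3$.

(a) In every dimension, the standard layer satisfies $\mathcal E(\boldsymbol z)\le CN^{-\vartheta}$.

(b) Let $1\le n\le N/(m\ln^2N)$. With probability at least $1-1/N$ over the standard layer, every $f\in\mathcal F_L$ admits $\boldsymbol w$ with
$$\|f-\langle\boldsymbol w,\boldsymbol z\rangle\|_\infty\le Cn^{-\vartheta},\qquad\sqrt N\,\|\boldsymbol w\|_2\le Cn^{1/2-\vartheta}.$$

(c) If $N\ge C$ and $m\ge C\ln N$, then every layer of width $N$ satisfies
$$\mathcal E(\boldsymbol z)\ge cN^{-\theta-C\delta(N)}.$$
The bound is witnessed by a target with a single neuron.

Thus, accuracy $\varepsilon$ in all dimensions takes $\varepsilon^{-1/\theta+o(1)}$ untrained nodes, whereas $O(\varepsilon^{-2})$ trained nodes suffice [4]. Parts (b) and (c) also show that the Kolmogorov $N$-width of $\mathcal F_L$ in the supremum norm is $N^{-\theta+o(1)}$ when $m/\ln N\to\infty$ and $m=N^{o(1)}$.

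The logarithmic condition on the dimension cannot be dropped. If $m=o(\ln N)$, then for every fixed $A$ the polynomials of degree $A\ln N$ eventually span at most $N$ dimensions. By analyticity, they approximate $\mathcal F_L$ within $CN^{-cA}$.

*Theorem 2:* Let $0<\vartheta<\theta$.

(a) Suppose that $n=\alpha T/\sqrt K$ satisfies $1\le n\le N/(m\ln^2N)$, with $N\ge3$. Run (1) on the standard layer with $\lambda=0$ and $\mu_t=n^{1-\vartheta}/(NT)$. With probability at least $1-1/N$, simultaneously for all data sequences and all agents,
$$R_k(T)\le C\,K^{1+\vartheta/2}\alpha^{-\vartheta}\,T^{1-\vartheta}.$$

(b) Let $T\ge C$ and $m\ge C\ln T$. Fix any layer of any width, any $\lambda\ge0$, and any predetermined $\mu_t\ge0$. There is a sequence with linear losses on which (1) has
$$R_k(T)\ge cK\,T^{1-\theta-C\delta(T)}\qquad\text{for all }k.$$

The classes $\mathcal F_L$ increase with $L$. For weight bounds at most $\pi$, part (a) therefore holds for every $\vartheta<1/2$, and approaches the bound $K^{1.25}\sqrt{T/\alpha}$ of [3]. Part (b) shows that $\pi$ is the exact threshold for this behavior.

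*Corollary 1:* If $N\ge C$ and $m\ge C\ln N$, every deterministic rule for choosing output weights on a fixed layer of width $N$ has worst-case regret at least $cKTN^{-\theta-C\delta(N)}$. Conversely, let $0<\vartheta<\theta$ and $N,T\ge3$. With probability at least $1-1/N$, the standard layer admits a computationally inefficient rule with
$$R_k(T)\le CKT\Big(\frac{m\ln^2N}{N}\Big)^{\vartheta}+CK^{5/4}\sqrt{\frac{mT\ln T}\alpha}.$$

To obtain an efficient rule with regret exponent $1/2$, we exchange width for smaller output weights. For $0<\gamma\le1/2$, consider the following property of a layer with entries in $[-1,1]$:
$$\text{every }f\in\mathcal F_L\text{ admits }\boldsymbol w\text{ with }\ \|f-\langle\boldsymbol w,\boldsymbol z\rangle\|_\infty\le C_0n^{-\gamma}\ \text{ and }\ \|\boldsymbol w\|_1\le C_0n^{1/2-\gamma}. \tag{2}$$

*Theorem 3:* Let $n\ge3$, $0<\gamma\le 1/2$, and $q=\gamma L/\pi$.

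(a) Let $\kappa>q^2/2+q+1$ and $N\ge Cm\ln(2m)\,n^\kappa$. Draw $N$ independent sigmoid nodes, with weights from $\mathcal N(\boldsymbol0,(\ln n)\boldsymbol I)$ and biases uniform on a suitable interval of length $O(\ln n)$. Then (2) holds, for a constant $C_0$, with probability at least $1-1/n$.

(b) If $m\ge n$, every layer with entries in $[-1,1]$ that satisfies (2) has $N\ge c\,n^{q^2/2-2q^{3/2}}$.

(c) If (2) holds with $n=T$, then Algorithm 1 with $\Psi_1$ and suitable $\Lambda,\mu$ satisfies, on all sequences,
$$R_k(T)\le CK^{5/4}\,T^{1-\gamma}\sqrt{\ln(2N)/\alpha}.$$

For $\gamma=1/2$, an ordinary sigmoid ELM thus has regret $O(\sqrt{T\ln(mT)})$ against $\mathcal F_L$ on a fixed network, at a cost per round that is linear in its width. The upper and lower width exponents are both $(1+o(1))L^2/(8\pi^2)$ as $L\to\infty$.

## IV. Proofs

We use Bernstein's inequality in the following form. If $|X|\le\Gamma$ and $\mathbb EX^2\le V$, the mean $\bar X$ of $N$ independent copies satisfies
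$$\mathbb P(|\bar X-\mathbb EX|>t)\le2\exp\Big(-\frac{Nt^2}{2V+2\Gamma t}\Big). \tag{3}$$
By the triangle inequality, it suffices to prove each upper bound on approximation for a single neuron.

### A. Proof of Theorem 1

The first step is a univariate approximation. All lemmas are proved in Section IV-E.

*Lemma 1:* For $0<\vartheta<\theta$, there is $r>1$ with the following property. For all $n\ge1$, $L'\in[0,L]$, and $b'\in\mathbb R$, some real power series $p(u)=\sum_lp_lu^l$ satisfies
$$\max_{|u|\le1}|p(u)-\phi(L'u+b')|\le Cn^{-\vartheta},\qquad|p_l|\le Cn^{1/2-\vartheta}r^{-l}.$$

**Representing monomials.** Let $(\boldsymbol a,b)$ be the parameters of a standard node. Put $\eta_l(b)=\mathbb E_Z[\phi(Z+b)h_l(Z)]$ and $\tau_l=\mathbb E\,\eta_l(b)^2$. Then $|\eta_l|\le1$, and Hermite orthogonality gives, for $\boldsymbol d,\boldsymbol x\in\mathbb S$,
$$\mathbb E\big[h_l(\langle\boldsymbol a,\boldsymbol d\rangle)\,\eta_l(b)\,\phi(\langle\boldsymbol a,\boldsymbol x\rangle+b)\big]=\tau_l\langle\boldsymbol d,\boldsymbol x\rangle^l. \tag{4}$$

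We claim that $\tau_l\ge ce^{-C\sqrt l}$. Let $\beta_j=\mathbb E[\phi(\sqrt2Z)h_j(Z)]$. Two inputs with inner product $u$ produce preactivations of variance $2$ and correlation $(1+u)/2$. Computing the mean product of their outputs in two ways gives
$$\sum_l\tau_lu^l=\sum_j\beta_j^2\Big(\frac{1+u}2\Big)^j,\qquad\text{so}\qquad\tau_l\ge\frac{\beta_{2l+1}^2}{2l+2}.$$
We have $\phi(v)=\frac12+\int_0^\infty\frac{\sin\xi v}{\sinh\pi\xi}d\xi$ and $\mathbb E[e^{itZ}h_j(Z)]=(it)^je^{-t^2/2}/\sqrt{j!}$. Hence, for odd $j$,
$$|\beta_j|=\int_0^\infty\frac{(\sqrt2\xi)^je^{-\xi^2}}{\sqrt{j!}\,\sinh\pi\xi}\,d\xi\ge ce^{-C\sqrt j}.$$
For the inequality, restrict to $\sqrt2\xi\in[\sqrt j,\sqrt j+1]$ and use $j!\le e\sqrt j\,(j/e)^j$. This proves the claim. The series of Lemma 1 therefore satisfies
$$\sum_l|p_l|/\tau_l\le Cn^{1/2-\vartheta}. \tag{5}$$

**Part (a).** For the target $\phi(L'\langle\boldsymbol d,\boldsymbol x\rangle+b')$, take $n=N$ and
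$$w_i=\frac1N\sum_l\frac{p_l}{\tau_l}\,h_l(\langle\boldsymbol a_i,\boldsymbol d\rangle)\,\eta_l(b_i). \tag{6}$$
By (4) and (5), at every $\boldsymbol x$ the prediction has mean $p(\langle\boldsymbol d,\boldsymbol x\rangle)$ and variance at most $CN^{-2\vartheta}$. Lemma 1 bounds the bias, and integrating over $\mathcal D$ proves (a).

**Part (b).** We may assume that $N$ is large, since otherwise $\boldsymbol w=\boldsymbol0$ works. Discard the degrees above $l_0=\lceil\ln n/\ln r\rceil$. This changes $p$ by at most $Cn^{-\vartheta}$ on $[-1,1]$.

For $l\le l_0$, obtain $U_l(t)$ by clipping $h_l(t)$ to $[-\sqrt n,\sqrt n]$ and multiplying by $\min\{1,(N-|t|)_+\}$. Then
$$\mathbb EU_l(Z)^2\le1,\qquad \mathbb E|U_l(Z)-h_l(Z)|\le C/\sqrt n.$$
Since $h_l'=\sqrt l\,h_{l-1}$ and $|h_l(t)|\le(|t|+\sqrt l)^l$, the function $U_l$ is $e^{C\ln^2N}$-Lipschitz.

Consider the variables
$$X=U_l(\langle\boldsymbol a,\boldsymbol d\rangle)\,\eta_l(b)\,\phi(\langle\boldsymbol a,\boldsymbol x\rangle+b),\qquad X'=U_l(\langle\boldsymbol a,\boldsymbol d\rangle)^2/\sqrt n.$$
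Both are bounded by $\sqrt n$ and have second moment at most $1$. By (3), for $A\ge1$, each empirical mean deviates by more than $A/\sqrt n$ with probability at most $2e^{-Am\ln^2N/4}$.

Markov's inequality gives $\max_i\|\boldsymbol a_i\|_2\le N^2$ with probability at least $1-N^{-2}$. On that event, it suffices to control the deviations on a net of pairs $(\boldsymbol d,\boldsymbol x)$ of mesh $e^{-C\ln^2N}$. Such a net has size at most $e^{Cm\ln^2N}$. For a large constant $A$, a union bound shows that, with probability at least $1-1/N$, for all $\boldsymbol d,\boldsymbol x$ and $l\le l_0$,
$$|\bar X-\tau_l\langle\boldsymbol d,\boldsymbol x\rangle^l|\le \frac C{\sqrt n},\qquad\frac1N\sum_iU_l(\langle\boldsymbol a_i,\boldsymbol d\rangle)^2\le C.$$
Use (6) with $U_l$ in place of $h_l$ and with $l\le l_0$. Both assertions follow from (5).

**Part (c).** Let $P_l$ be the Gegenbauer polynomials of $\mathbb S$, normalized by $P_l(1)=1$.

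*Lemma 2:* Let $n\ge C$ and $m\ge C\ln n$. If $G=\sum_lc_lP_l$ and $\sum_l|c_l|\le C_0n^{1/2-\theta}$, then
$$\int_{-1}^1|G(u)-\phi(Lu)|\,du\ge c\,n^{-\theta-C\delta(n)}.$$

We view a kernel $W(\boldsymbol d,\boldsymbol x)$ as an operator on $L^2(\mathbb S)$, with the uniform probability measure. Its *profile* $G(u)$ is its mean over uniformly random pairs with $\langle\boldsymbol d,\boldsymbol x\rangle=u$.

By the Funk–Hecke formula [21], the profile of $F_1(\boldsymbol d)F_2(\boldsymbol x)$ is $\sum_l\langle\Pi_lF_1,\Pi_lF_2\rangle P_l$, where $\Pi_l$ projects onto the spherical harmonics of degree $l$. Apply this to the singular value decomposition of a finite-rank $W$. The Cauchy–Schwarz inequality gives
$$G=\sum_lc_lP_l,\qquad\sum_l|c_l|\le\|W\|_{\rm tr}, \tag{7}$$
where $\|\cdot\|_{\rm tr}$ is the trace norm.

Let $\mathcal D_{\boldsymbol d}$ be the equal mixture of two distributions. The first is uniform on $\mathbb S$. The second draws $u$ uniformly from $[-1,1]$, and then $\boldsymbol x$ uniformly subject to $\langle\boldsymbol d,\boldsymbol x\rangle=u$.

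Put $F(\boldsymbol d,\boldsymbol x)=\phi(L\langle\boldsymbol d,\boldsymbol x\rangle)$. Let $W(\boldsymbol d,\cdot)=\langle\boldsymbol w(\boldsymbol d),\boldsymbol z(\cdot)\rangle$ be the minimum-norm least squares fit to $F(\boldsymbol d,\cdot)$ under $\mathcal D_{\boldsymbol d}$. Let $\varepsilon^2$ be its mean squared error, averaged over $\boldsymbol z$ and uniform $\boldsymbol d$. Then $\mathcal E(\boldsymbol z)\ge\varepsilon$, and we may assume $\varepsilon\le N^{-\theta}$. The two components of the mixture give
$$\mathbb E\|W-F\|_{\rm HS}\le\sqrt2\,\varepsilon,\qquad\int_{-1}^1|\mathbb EG(u)-\phi(Lu)|\,du\le2\sqrt2\,\varepsilon, \tag{8}$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

It remains to bound the trace norm. Set $s=\lceil(\frac12-\theta)\ln N/\ln L\rceil$, and let $F_0$ be the part of degree less than $s$ in the Taylor series of $F$ in $u=\langle\boldsymbol d,\boldsymbol x\rangle$. Cauchy's estimate bounds the $l$th coefficient by $C(L/2)^l$. Each kernel $\langle\boldsymbol d,\boldsymbol x\rangle^l$ is positive semidefinite with trace one, so
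$$\|F_0\|_{\rm tr}\le CL^s\le CN^{1/2-\theta}.$$
Treating $L|u|\le1$ and $L|u|>1$ separately gives $|F-F_0|\le C(L|u|)^s$. For independent uniform $\boldsymbol d,\boldsymbol x$, we have $\mathbb Eu^{2s}\le(2s/m)^s$. Therefore, when $m\ge C\ln N$,
$$\|F-F_0\|_{\rm HS}\le C(2sL^2/m)^{s/2}\le CN^{-1/2}.$$

Let $\Pi$ project onto the span of $z_1,\dots,z_N$. Then $W=F_0\Pi+(W-F_0)\Pi$, and the second term has rank at most $N$. Hence
$$\mathbb E\|W\|_{\rm tr}\le\|F_0\|_{\rm tr}+\sqrt N\,\mathbb E\|W-F_0\|_{\rm HS}\le CN^{1/2-\theta}.$$
By (7), Lemma 2 applies to $\mathbb EG$ with $n=N$. Together with (8), it proves (c). □

### B. Proof of Theorem 2

*Lemma 3:* Let $\Psi$ be convex, with $\nabla\Psi$ being $\beta$-Lipschitz from a norm $\|\cdot\|_*$ to its dual norm. Suppose that $\|\boldsymbol z(\boldsymbol x)\|_*\le A$ for all $\boldsymbol x$, and that $\Psi(\boldsymbol y)\ge\Psi(\boldsymbol0)+\langle\boldsymbol w,\boldsymbol y\rangle-B$ for all $\boldsymbol y$. Under Algorithm 1, the regret of every agent against the predictor $\langle\boldsymbol w,\boldsymbol z\rangle$ is at most
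$$\frac{KB}\mu+\frac{4\beta\mu A^2K^{3/2}T}\alpha.$$

**Part (a).** Take $\boldsymbol w$ from Theorem 1(b). Apply Lemma 3 with $\Psi_2$, $\beta=1$, $A=\sqrt N$, and $B=\|\boldsymbol w\|_2^2/2\le Cn^{1-2\vartheta}/N$. For the stated step size, both terms are at most $CKTn^{-\vartheta}$. Replacing $\langle\boldsymbol w,\boldsymbol z\rangle$ by $f$ costs another $CKTn^{-\vartheta}$. Substituting the value of $n$ proves (a).

**Part (b).** Give all agents the same input $\boldsymbol x_t$ and the same loss $\hat y\mapsto-\sigma_t\hat y$, with $|\sigma_t|\le1$. Their weights then coincide, and (1) becomes
$$\boldsymbol w_t=\sum_{s<t}c_{t,s}\,\sigma_s\boldsymbol z(\boldsymbol x_s),\qquad0\le c_{t,s}\le c_{s+1,s},$$
with deterministic coefficients. Put $S=\sum_{s<T}c_{s+1,s}$ and $A=\sup_{\boldsymbol x}\|\boldsymbol z(\boldsymbol x)\|_2$. Let $KT\varepsilon>0$ be the supremum of the regret over these sequences. We may assume $\varepsilon\le T^{-\theta}$.

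We first show that the steps must be small. Choose the parity of $s$ that contributes at least half of $S$. For each $s<T$ of this parity, let $\sigma_s$ be an independent random sign and let $\sigma_{s+1}=-\sigma_s$. Set the remaining $\sigma_t$ to zero, and keep the input fixed at $\boldsymbol x$. The expected regret against $f=0$ is at least $KS\|\boldsymbol z(\boldsymbol x)\|_2^2/2$. Therefore
$$SA^2\le2\varepsilon T. \tag{9}$$

We next show that small steps and small regret force an approximation of small norm. Let $\nu$ be a finitely supported signed measure on $\mathbb S$ of total variation at most one, and put $\boldsymbol v=\int\boldsymbol z\,d\nu$. Draw the pairs $(\boldsymbol x_t,\sigma_t)$ independently, so that $\mathbb E[\sigma_tF(\boldsymbol x_t)]=\int F\,d\nu$ for every $F$. Taking the expected regret against $f\in\mathcal F_L$ gives
$$\int f\,d\nu\le\varepsilon+S\|\boldsymbol v\|_2^2.$$
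If $S\|\boldsymbol v\|_2^2>\varepsilon$, apply this instead to $\nu$ scaled by $\sqrt{\varepsilon/S}/\|\boldsymbol v\|_2$. In either case,
$$\int f\,d\nu\le\varepsilon+D\|\boldsymbol v\|_2,\qquad D=2\sqrt{\varepsilon S}.$$
The minimax theorem, applied on the compact ball of radius $D$, now yields
$$\min_{\|\boldsymbol w\|_2\le D}\|f-\langle\boldsymbol w,\boldsymbol z\rangle\|_\infty=\sup_\nu\Big(\int f\,d\nu-D\Big\|\int\boldsymbol z\,d\nu\Big\|_2\Big)\le\varepsilon .$$

Choose such weights for the targets $\phi(L\langle\boldsymbol d,\cdot\rangle)$ on a fine finite net of directions, and extend them to be piecewise constant in $\boldsymbol d$. The kernel $W=\langle\boldsymbol w(\boldsymbol d),\boldsymbol z(\boldsymbol x)\rangle$ then has uniform error at most $2\varepsilon$. By the Cauchy–Schwarz inequality and (9),
$$\|W\|_{\rm tr}\le AD\le3\varepsilon\sqrt T\le3T^{1/2-\theta}.$$
Equation (7) and Lemma 2, with $n=T$, give $\varepsilon\ge cT^{-\theta-C\delta(T)}$. □

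### C. Proof of Corollary 1

Theorem 1(c) supplies $f\in\mathcal F_L$ at uniform distance at least $cN^{-\theta-C\delta(N)}$ from the span of the layer. In each round, give all agents an input at which agent $k$ errs by at least half this amount. Use the loss $|\hat y-f(\boldsymbol x)|$. This proves the lower bound.

For the upper bound, take $n=N/(m\ln^2N)$. If $n<1$, predicting zero suffices. Otherwise, note that clipping biases to $|b|\le L+\ln T$ changes a neuron by at most $1/T$. The neurons therefore have a uniform $C/T$-net of size $e^{Cm\ln T}$.

Replace each member of this net by its approximation from Theorem 1(b). Run Algorithm 1 with $\Psi_1$ and $\Lambda=1$ on the resulting bounded features. All predictions lie in the span of the standard layer. Lemma 3, applied as in the proof of Theorem 3(c) below, gives the second term of the bound. The approximation error gives the first. □

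### D. Proof of Theorem 3

Let $\Delta_j(\xi)=(1-|\xi-j|)_+$ for $j\in\mathbb Z$.

*Lemma 4:* Let $F$ be holomorphic near the strip $|\operatorname{Im}s|\le\rho$, bounded by $M$ on the strip, and real on $\mathbb R$. For a continuously differentiable function $a$, define
$$F_j[a]=Q*\operatorname{Re}F(\cdot+i\rho),\qquad\widehat Q(\xi)=\frac{a(\xi)\Delta_j(\xi)}{\cosh\rho\xi}.$$
Then $F=\sum_jF_j[1]$ on $\mathbb R$, and
$$\sup_{\mathbb R}|F_j[a]|\le C_\rho Me^{-\rho|j|}\max_{[j-1,j+1]}(|a|+|a'|).$$

**Part (a).** We write the target as a smoothed function, and then absorb its weight vector into a change of measure. Choose $\rho<\pi$ so that $q'=\gamma L/\rho$ satisfies $q'^2/2+q'+1<\kappa$. Put
$$J=\Big\lceil\frac{\gamma\ln n}\rho\Big\rceil,\qquad s=\frac{\sqrt{\ln n}}J,\qquad B=n^{1/2-\gamma}.$$
Let $\zeta=sZ+Y/J$, where $Y$ is independent of $Z$ and has distribution function $\phi$. Its characteristic function is
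$$\chi(\xi)=e^{-s^2\xi^2/2}\,\frac{\pi\xi/J}{\sinh(\pi\xi/J)}.$$

The functions $\phi,\phi',\phi''$ are bounded on the strip of half-width $\rho$. Define the real function $F=\sum_{|j|\le J}\phi_j[1/\chi]$. Averaging over $\zeta$ multiplies each $\widehat Q$ by $\chi$, so Lemma 4 gives
$$|\mathbb EF(v+\zeta)-\phi(v)|\le Ce^{-\rho J}\le Cn^{-\gamma}\qquad(v\in\mathbb R). \tag{10}$$

Write $t=|j|/J\le1$. Since $s^2J\le C$, the function $1/\chi$ and its derivative are at most $Cn^{t^2/2}$ in absolute value on $[j-1,j+1]$. The $j$th term of $F$ is therefore bounded by
$$Cn^{-\gamma t+t^2/2}\le CB\,n^{-\gamma t(1-t)}.$$
These bounds decay geometrically away from $j=0$ and $|j|=J$, so they sum to at most $CB$. The same argument applies to $\phi'$ and $\phi''$. Thus $|F|,|F'|,|F''|\le CB$.

Let $R=L+1+2\rho/\gamma$. The Gaussian and logistic tail bounds give $\mathbb P(|\zeta|>2\rho/\gamma)\le4n^{-1/2}$. For a bias $b$, consider the continuous function that vanishes to the left of $-R$, is linear on $[-R,1-R]$, equals $F(\cdot+b)$ on $[1-R,R]$, and is constant afterward. Let $\psi_b$ be its derivative. Then $|\psi_b|\le CB$, and $\psi_b$ is $CB$-Lipschitz in $b$.

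Since $\mathbb P(v+Y/J>y)=\phi(J(v-y))$, equation (10) gives, for $|v|\le L$,
$$\phi(v+b)=\int_{-R}^R\psi_b(y)\,\mathbb E\,\phi\big(J(v+sZ-y)\big)\,dy+O(n^{-\gamma}). \tag{11}$$

Now let $\boldsymbol a\sim\mathcal N(\boldsymbol0,\boldsymbol I)$, and let $y$ be uniform on $[-R,R]$. Our random node is
$$z(\boldsymbol x)=\phi\big(\sqrt{\ln n}\,\langle\boldsymbol a,\boldsymbol x\rangle-Jy\big).$$
For $\|\boldsymbol v\|_2\le L$, let $D_{\boldsymbol v}$ be the density of $\mathcal N(\boldsymbol v/s,\boldsymbol I)$ relative to $\mathcal N(\boldsymbol0,\boldsymbol I)$. For $v=\langle\boldsymbol v,\boldsymbol x\rangle$, the integral in (11) equals $\mathbb E[2R\psi_b(y)D_{\boldsymbol v}(\boldsymbol a)z(\boldsymbol x)]$.

Under the shifted law, $\ln D_{\boldsymbol v}$ is distributed as $\|\boldsymbol v\|_2^2/(2s^2)+\|\boldsymbol v\|_2Z/s$. Truncating $D_{\boldsymbol v}$ at
$$\Gamma=\exp\Big(\frac{L^2}{2s^2}+\frac Ls\sqrt{\ln n}\Big)\le Cn^{q'^2/2+q'}$$
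therefore removes mass at most $\mathbb P(Z>\sqrt{\ln n})\le n^{-1/2}$. The resulting error is at most $CBn^{-1/2}=Cn^{-\gamma}$. We take
$$w_i=\frac{2R}N\,\psi_b(y_i)\min\{D_{\boldsymbol v}(\boldsymbol a_i),\Gamma\}.$$

The variables $Nw_iz_i(\boldsymbol x)/B$ and $\min\{D_{\boldsymbol v}(\boldsymbol a_i),\Gamma\}$ are bounded by $C\Gamma$ and have second moments at most $C\Gamma$. By (3), each empirical mean deviates by more than $n^{-1/2}$ with probability at most $2e^{-cN/(n\Gamma)}$.

Restricting to $|b|\le L+\ln n$ costs at most $1/n$ in error. Both variables are $n^C(1+\|\boldsymbol a_i\|_2)$-Lipschitz in $(\boldsymbol v,b,\boldsymbol x)$. With probability at least $1-1/(2n)$, the average of the $\|\boldsymbol a_i\|_2$ is at most $2n\sqrt m$. A net of size $e^{Cm\ln(nm)}$ then suffices. The union bound succeeds when $N\ge Cm\ln(nm)\,n\Gamma$, which our assumption ensures. The first empirical mean gives the error bound in (2), and the second gives $\|\boldsymbol w\|_1\le CB$.

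**Part (b).** For $0<H\le r\le1$, let $\Omega(r,H)$ be the closed region between the segment $[-r,r]$ and the circular arc through $-r$, $iH$, and $r$.

*Lemma 5:* Suppose that $\pi/L<H$ and that $p$ is holomorphic near $\Omega(r,H)$. Suppose also that $|p|\le B$ on this region, where $B\ge1$, and that $\int_{-r}^r|p(u)-\phi(Lu)|\,du\le\varepsilon$. Then
$$\varepsilon^{1-\omega}B^\omega\ge c,\qquad\omega=\frac{\arctan(\pi/(Lr))}{\arctan(H/r)},$$
where $c$ depends only on $L$.

We may assume $q>16$, since otherwise the claim is trivial, and $C_0\ge1$. Restrict $\boldsymbol d$ and $\boldsymbol x$ to the cube $\{\pm m^{-1/2}\}^m$. Let $\boldsymbol w(\boldsymbol d)$ satisfy (2) for the target $\phi(L\langle\boldsymbol d,\cdot\rangle)$. Let $\mathsf T_\zeta$ multiply each Walsh character of degree $l$ by $\zeta^l$, and define the polynomial
$$p(\zeta)=\sum_{i=1}^N\mathbb E_{\boldsymbol x}\big[z_i(\boldsymbol x)\,(\mathsf T_\zeta w_i)(\boldsymbol x)\big].$$
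For $u\in[-1,1]$, $p(u)$ is the mean prediction when the coordinate signs of $\boldsymbol d$ and $\boldsymbol x$ form independent pairs with uniform marginals and correlation $u$. In that case, $\langle\boldsymbol d,\boldsymbol x\rangle$ has mean $u$ and variance at most $1/m$. As $m\ge n$, we obtain $|p(u)-\phi(Lu)|\le Cn^{-\gamma}$.

Now let $\zeta=u+iy$ with $|u|+|y|<1$, and put $\varrho=|y|/(1-|u|)$. Then $\zeta$ is the mean of a variable that equals $\operatorname{sign}u$ with probability $|u|$ and $iy/(1-|u|)$ otherwise. Hence $\mathsf T_\zeta$ is an average of operators that act as $\mathsf T_{\pm1}$ on some coordinates and as $\mathsf T_{\pm i\varrho}$ on the rest.

Bonami's inequality [22] states that $\|\mathsf T_\varrho F\|_{L^2}\le\|F\|_{L^{1+\varrho^2}}$ on the uniform cube, for $0\le\varrho\le1$. By Parseval's identity, it also holds for $\mathsf T_{\pm i\varrho}$. Apply it with the first group of coordinates fixed, and then use Jensen's inequality. This gives $\|\mathsf T_\zeta F\|_{L^1}\le\|F\|_{L^{1+\varrho^2}}$. By Hölder's inequality,
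$$|p(\zeta)|\le\sum_i\|w_i\|_{L^{1+\varrho^2}}\le N^{\varrho^2}\max_{\boldsymbol d}\|\boldsymbol w(\boldsymbol d)\|_1\le C_0\,n^{1/2-\gamma}N^{\varrho^2}.$$

Apply Lemma 5 with $r=q^{-1/2}$ and $H=1/q$. On this region, $\varrho\le H/(1-r)$, so
$$n^{-\gamma}\Big(\sqrt n\,N^{H^2/(1-r)^2}\Big)^\omega\ge c,\qquad\omega=\frac{\arctan\gamma r}{\arctan r}.$$
Since $r-r^3/3\le\arctan r$ and $\arctan\gamma r\le\gamma r$, we have $\gamma/\omega\ge1-1/(3q)$. Thus $N\ge cn^E$, where
$$E=q^2(1-q^{-1/2})^2\Big(\frac12-\frac1{3q}\Big)\ge\frac{q^2}2-2q^{3/2}.$$

**Part (c).** The Hessian of $\Psi_1/\Lambda$ in a direction $\boldsymbol h$ is the variance of a variable with values $\pm h_i$. It is therefore at most $\|\boldsymbol h\|_\infty^2$. Also, $\Psi_1(\boldsymbol y)\ge\Lambda\|\boldsymbol y\|_\infty$. For $\|\boldsymbol w\|_1\le\Lambda$, Lemma 3 thus applies with $\beta=\Lambda$, $A=1$, and $B=\Lambda\ln(2N)$. Optimizing $\mu$ gives regret at most
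$$4\Lambda K^{5/4}\sqrt{T\ln(2N)/\alpha}.$$
Set $\Lambda=C_0T^{1/2-\gamma}$ and add the approximation cost $C_0KT^{1-\gamma}$. □

### E. Proofs of the Lemmas

We begin with Lemmas 4 and 5, on which Lemmas 1 and 2 rely.

*Proof of Lemma 4:* The function $\operatorname{Re}F$ is bounded, harmonic, and invariant under conjugation. The Poisson formula for the strip therefore expresses $F$ on $\mathbb R$ as the convolution of $\operatorname{Re}F(\cdot+i\rho)$ with
$$\frac1{2\rho\cosh(\pi x/(2\rho))}.$$
This kernel has Fourier transform $1/\cosh\rho\xi$. The Cauchy–Schwarz inequality with weight $1+x^2$, followed by Plancherel's theorem, gives
$$\|Q\|_{L^1}\le C\big(\|\widehat Q\|_{L^2}+\|\widehat Q'\|_{L^2}\big).$$
This proves the bound. It also shows that the kernels for $a=1$ are summable in $L^1$. Since $\sum_j\Delta_j=1$, their sum is the Poisson kernel. □

*Proof of Lemma 5:* Put $E(\zeta)=(1+e^{-L\zeta})p(\zeta)-1$. Then $E(i\pi/L)=-1$, $|E|\le CB$ on the region, and $\int_{-r}^r|E|\le C\varepsilon$.

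The harmonic function $\arg\frac{r+\zeta}{r-\zeta}$ vanishes on the segment and equals $2\arctan(H/r)$ on the arc. Hence, seen from $i\pi/L$, the arc has harmonic measure $\omega$. By comparison with the upper half-plane, harmonic measure on the segment has density at most $L/\pi^2$. Subharmonicity of $\ln|E|$ [23] and Jensen's inequality give
$$0=\ln|E(i\pi/L)|\le\omega\ln(CB)+(1-\omega)\ln\frac{C\varepsilon}{1-\omega}.$$
Since $-(1-\omega)\ln(1-\omega)\le1/e$, the claim follows. □

*Proof of Lemma 1:* Put $\rho=\pi\vartheta$. Since $\tan(\pi\theta/2)=\pi/L$, we can choose $r>1$ with $Lr\tan(\rho/2)<\pi$. For $|y|\le\rho$,
$$\Big|\operatorname{Im}\tanh\frac{x+iy}2\Big|=\frac{|\sin y|}{\cosh x+\cos y}\le\tan\frac\rho2 .$$
Thus $F(s)=\phi(L'r\tanh(s/2)+b')$ satisfies the hypotheses of Lemma 4, uniformly in $L'$ and $b'$.

Each $F_j[1]$ extends to an entire function, with $F_j[1](x+iy)=F_j[e^{-y\xi}](x)$. Let $J=\lfloor(\ln n)/\pi\rfloor$ and $\tilde F=\sum_{|j|\le J}F_j[1]$. By Lemma 4, $|F-\tilde F|\le Ce^{-\rho J}\le Cn^{-\vartheta}$ on $\mathbb R$. On the strip $|\operatorname{Im}s|\le\pi/2$, the same lemma gives
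$$|\tilde F|\le Ce^{(\pi/2-\rho)J}\le Cn^{1/2-\vartheta}.$$

The map $\zeta\mapsto\ln\frac{r+\zeta}{r-\zeta}$ sends the disc $|\zeta|<r$ into this strip and inverts $s\mapsto r\tanh(s/2)$. Take $p(\zeta)=\tilde F(\ln\frac{r+\zeta}{r-\zeta})$. It is real on $(-r,r)$ and has the required accuracy. Cauchy's estimate bounds its coefficients. □

*Proof of Lemma 2:* Laplace's formula [21] states that
$$P_l(u)=\mathbb E\big(u+it\sqrt{1-u^2}\big)^l,$$
where $t$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. Write $\delta=\delta(n)$. It is smaller than any desired constant because $m\ge C\ln n$. The spherical cap bound gives $\mathbb P(|t|>2\delta)\le2e^{-2(m-1)\delta^2}\le2/n$.

Let $\tilde P_l$ be the same expectation restricted to $|t|\le2\delta$. It is a polynomial, since $t$ is symmetric. On $[-1,1]$, the integrand has modulus at most one, so $|P_l-\tilde P_l|\le2/n$ for every $l$. For complex $|\zeta|\le1-3\delta$ and $|t|\le2\delta$,
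$$\big|\zeta+it\sqrt{1-\zeta^2}\big|\le1-3\delta+2\sqrt2\,\delta\le1 .$$
Therefore $p=\sum_lc_l\tilde P_l$ is holomorphic inside this disc and bounded there by $C_0n^{1/2-\theta}$. On $[-1,1]$, it differs from $G$ by at most $Cn^{-1/2-\theta}$.

Apply Lemma 5 to the half-disc with $H=r=1-4\delta$, which exceeds $\pi/L$ for small $\delta$. Here
$$\omega=\frac4\pi\arctan\frac\pi{Lr}=2\theta+O(\delta),$$
which is bounded away from $1$. If $\varepsilon$ denotes the integral in Lemma 2, we obtain
$$\varepsilon+Cn^{-1/2-\theta}\ge c\,n^{-(1/2-\theta)\omega/(1-\omega)}\ge c\,n^{-\theta-C\delta}.$$
For small $\delta$ and large $n$, the second term on the left is at most half of the right side. □

*Proof of Lemma 3:* Let $\bar{\boldsymbol y}_t$ be the average of the $\boldsymbol y_{t,k}$. Put $\bar{\boldsymbol w}_t=\nabla\Psi(\bar{\boldsymbol y}_t)$ and $\boldsymbol g_t=\sum_j\boldsymbol g_{t,j}$.

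Each column of $\boldsymbol M^s$ is within $\sqrt K(1-\alpha)^s$ of $\boldsymbol1/K$ in the $\ell_1$ norm. Unrolling the update gives $\|\boldsymbol y_{t,k}-\bar{\boldsymbol y}_t\|_*\le\mu A\sqrt K/\alpha$. Hence every $\boldsymbol w_{t,k}$ is within $D=\beta\mu A\sqrt K/\alpha$ of $\bar{\boldsymbol w}_t$ in the dual norm.

In the $j$th loss, move from $\boldsymbol w_{t,k}$ to $\boldsymbol w_{t,j}$, linearize, and then move to $\bar{\boldsymbol w}_t$. This bounds the regret by
$$\sum_t\langle\boldsymbol g_t,\bar{\boldsymbol w}_t-\boldsymbol w\rangle+3KTAD.$$
Since $\bar{\boldsymbol y}_{t+1}=\bar{\boldsymbol y}_t-\mu\boldsymbol g_t/K$, smoothness gives
$$\Psi(\bar{\boldsymbol y}_{t+1})\le\Psi(\bar{\boldsymbol y}_t)-\frac\mu K\langle\boldsymbol g_t,\bar{\boldsymbol w}_t\rangle+\frac{\beta\mu^2A^2}2.$$
Sum over $t$, and use the assumed lower bound on $\Psi(\bar{\boldsymbol y}_{T+1})$. We get
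$$\sum_t\langle\boldsymbol g_t,\bar{\boldsymbol w}_t-\boldsymbol w\rangle\le \frac{KB}\mu+\frac{\beta\mu KA^2T}2.$$
Adding $3KTAD$ completes the proof. □

## V. Numerical Values

Table I evaluates the proved exponents; it does not report experiments. The middle three columns are optimal exponents in the regimes of Theorems 1 and 2. The last column is the sufficient exponent from Theorem 3, with $\gamma=1/2$ and the dimension factor omitted.

**TABLE I. Exponents for several weight bounds**

| $L$ | Error at width $N$ | Width for error $\varepsilon$ | Regret of (1) | Width sufficient for entropic $\sqrt T$ regret |
|---|---|---|---|---|
| $4$ | $N^{-0.424}$ | $\varepsilon^{-2.36}$ | $T^{0.576}$ | $T^{1.84}$ |
| $\pi\sqrt3$ | $N^{-1/3}$ | $\varepsilon^{-3}$ | $T^{2/3}$ | $T^{2.25}$ |
| $10$ | $N^{-0.194}$ | $\varepsilon^{-5.16}$ | $T^{0.806}$ | $T^{3.86}$ |
| $20$ | $N^{-0.099}$ | $\varepsilon^{-10.08}$ | $T^{0.901}$ | $T^{9.25}$ |

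## VI. Conclusion

For norm-bounded sigmoid SLFNs in high dimension, the cost of leaving the hidden layer untrained is set by the position of the sigmoid's nearest pole. One number, $\theta=(2/\pi)\arctan(\pi/L)$, gives both the best error exponent of any data-independent layer and the best regret exponent of the distributed subgradient update. The standard Gaussian ELM attains both. Additional width cannot repair that update, but it does allow entropic updates to reach the regret exponent $1/2$.

Our constants depend on $L$, and the bounds of Theorem 3 agree only to leading order. Theorem 2(b) does not cover data-dependent step sizes or the $\ell_1$ splitting step of [3], although the width bound of Corollary 1 applies to both.
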